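# Optimal Regret for Linear Bandits on Polyhedral Sets with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits whose arms form a bounded polyhedron in $\mathbb R^N$. For noise with an unknown sub-Gaussian parameter $R$, Hanawal, Leshem and Saligrama obtained regret $O(N\log^{1+\epsilon}T)$ and asked whether $\epsilon=0$ is possible. We show that it is, with the exact leading constant, provided the noise does not depend on the arm drawn in the current round. Without this proviso it is impossible.

Our policy knows nothing about the noise. It matches the optimal constant of policies that know $R$, which is at most $2NR^2/\Delta$ for gap $\Delta$. If the noise is i.i.d. with any law of finite variance, the same policy attains the Graves–Lai constant of that law. This constant is never larger than the sub-Gaussian one, and it is zero for bounded noise. The optimal arm need not be unique, and the upper bounds also hold with probability 1.

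## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector, called an arm, and receives its inner product with an unknown parameter $\theta$ plus noise. When arms represent flows or budget allocations, they form a polyhedron, which may have exponentially many vertices. Performance is measured by regret, the reward lost over $T$ rounds relative to the best arm. We study its growth for a fixed instance.

Hanawal, Leshem and Saligrama [1] gave two policies for this problem. SEE needs no knowledge of the sub-Gaussian parameter $R$ and has regret $O(N\log^{1+\epsilon}T)$. PolyLin needs $R$ and has regret $O(N\log T)$. Later work found the best coefficient of $\log T$ for known $R$.

We give one policy, HEE, that attains this coefficient without knowing $R$, and attains a smaller one when the true noise law permits. We assume that the noise is *arm-blind*: its law may depend on the whole past, but not on the arm drawn in the current round. HEE hides its exploratory plays at random among many plays of the apparently best arm. These plays usually cost nothing, and they supply a reference sample of the noise. Table 1 compares the results. The constant $c$ is defined in Section 2.

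| Policy | Noise | Must know | Regret as $T\to\infty$ |
|---|---|---|---|
| SEE [1] | $R$-sub-Gaussian | nothing | $O(N\log^{1+\epsilon}T)$ |
| PolyLin [1] | $R$-sub-Gaussian | $R$ | $O(N\log T)$ |
| [3, 5, 6], unique optimum | $R$-sub-Gaussian | $R$ | $c(\theta,\mathcal G_R)\log T$ |
| **HEE** | arm-blind, $R$-sub-Gaussian | nothing | $c(\theta,\mathcal G_R)\log T$ |
| **HEE** | arm-blind, variance $\le\sigma^2$ | nothing | $N(2\sigma^2/\Delta+\Delta)\log T$ |
| **HEE** | i.i.d. with law $F$ | nothing | $c(\theta,F)\log T$ |

*Table 1: Upper bounds, up to $o(\log T)$. If $F$ is $R$-sub-Gaussian, then $c(\theta,F)\le c(\theta,\mathcal G_R)\le 2NR^2/\Delta$.*

**Related Work:** Constants of the type $c$ go back to Graves and Lai [2]. Lattimore and Szepesvári [3] attained the Gaussian constant for finitely many arms; see also [4]. Tirinzoni et al. [5] and Kirschner et al. [6] added finite-time guarantees. These policies need the noise level and a unique optimal arm, and [6] poses the removal of uniqueness as an open problem. Dong and Ma [7] treat general regular families with finitely many decisions and a unique optimum. We use the estimate, test and commit pattern of [3, 7] inside the cycles of [1].

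For unrelated arms, the subsampling rules of [8, 9] are optimal in several one-parameter families without being told which. They too use the leading arm as a reference. The preprint [10] characterizes optimality for unrelated arms in a known class. It uses evidence built from tests on finite blocks and valid beyond an instance-dependent sample size, as we do. Logarithmic regret is impossible when each arm has its own unknown tail or range [11, 12], and Theorem 3(a,b) adapts that result to polyhedra.

Randomization is used to cancel an arm-independent shift in semiparametric bandits [13]. Our test is a randomization e-value in the sense of [14], written in the variational form of [15]. To our knowledge, no earlier linear bandit policy attains the constant of an arbitrary unknown noise law.

Section 2 sets up the problem. Section 3 gives the lower bound, the policy and the main theorem, which is proved in Section 4. Section 5 treats noise that depends on the current arm, and Section 6 gives the almost sure bound. The remaining proofs are in the appendix.

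## 2 Problem formulation

Let $\mathcal C=\{x\in\mathbb R^N:\mathbf Ax\le\mathbf b\}$ be bounded and span $\mathbb R^N$. Let $\mathcal E$ be its vertex set, in a fixed order. Fix a basis $w_1,\dots,w_N\in\mathcal E$ and put $\|u\|=\max_n|u'w_n|$.

In round $t$ the policy draws $x_t\in\mathcal C$, possibly at random, and observes $r_t=\theta'x_t+\nu_t$. Here $\theta\in\mathbb R^N$ is unknown, and we assume that $\theta'x$ is not constant on $\mathcal C$. Write $\Delta(x)=\max_{y\in\mathcal C}\theta'(y-x)$. Let $\Phi$ be the set of optimal vertices and $x^*$ its first element. Define
$$\Delta=\min_{v\in\mathcal E\setminus\Phi}\Delta(v),\qquad D=\max_{x\in\mathcal C}\Delta(x),\qquad \overline R_T=\sum_{t\le T}\Delta(x_t),\qquad R_T=\mathbb E\overline R_T .$$

The noise is *arm-blind* if, given the history before round $t$, the variable $\nu_t$ is independent of the policy's random draw in round $t$. We write $F_t$ for its conditional law. For deterministic policies, such as those of [1], this is no restriction. For randomized policies it is one: it excludes Bernoulli rewards, for example.

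A *noise class* $\mathcal F$ is a nonempty, convex, weakly closed set of mean-zero laws whose variances are bounded by some $\sigma^2>0$. Such a set is weakly compact. Examples are a single law $F$, the class $\mathcal G_R$ of laws with $\mathbb Ee^{\beta\nu}\le e^{\beta^2R^2/2}$ for all $\beta$, and the class $\mathcal V_\sigma$ of mean-zero laws with variance at most $\sigma^2$. For $\nu\sim F$, put
$$K_F(\delta)=\mathrm{KL}\big(\mathrm{law}(\nu)\,\|\,\mathrm{law}(\nu+\delta)\big),\qquad K_{\mathcal F}=\inf_{F\in\mathcal F}K_F .$$

The perturbations of $\theta$ that are invisible on $\Phi$ and make another vertex optimal form the set
$$U=\{u:\ u'v=0\text{ for all }v\in\Phi,\quad u'v\ge\Delta(v)\text{ for some }v\in\mathcal E\setminus\Phi\}.$$
It is nonempty exactly when $\Phi$ does not span $\mathbb R^N$, and so whenever $N\ge2$ and the optimum is unique. An *allocation* is a finitely supported map $\alpha:\mathcal C\to[0,\infty)$, and its *cost* is $\sum_x\alpha(x)\Delta(x)$. Define
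$$c(\theta,\mathcal F)=\inf\Big\{\sum_x\alpha(x)\Delta(x):\ \sum_x\alpha(x)K_{\mathcal F}(u'x)\ge1\ \text{ for all }u\in U\Big\}.\tag{1}$$
Lemma 1 below gives $K_{\mathcal G_R}(\delta)=\delta^2/(2R^2)$. By convexity, $\alpha$ may then be moved to the vertices, and for a unique optimum (1) is the constant of [3, 4].

## 3 Main results

### 3.1 Lower Bound

A policy is *uniformly good* on a set of environments if $R_T=o(T^p)$ for every $p>0$ in each of them. Call $F$ *regular* if, on each of $[0,\infty)$ and $(-\infty,0]$, the function $K_F$ is either finite and continuous, or infinite away from $0$. Gaussian, Laplace, Student, centered exponential and all bounded laws are regular.

**Theorem 1.** *Let the noise be i.i.d. with a mean-zero law $F$ of finite variance. Let a policy, which may know $F$, be uniformly good over all parameters in $\mathbb R^N$. Then*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ \lim_{s\downarrow1}c(s\theta,F).$$
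*If $F$ is regular, the right side equals $c(\theta,F)$ for every $\theta$. For any $F$, this equality holds at all but countably many $\theta$ on each ray from the origin.*

The proof is the change of measure of [2], with a separation argument to handle the continuum of arms.

### 3.2 Algorithm

The policy cannot solve (1), since it does not know $K_{\mathcal F}$. Instead it tries candidate solutions in order of estimated cost, and discards a candidate when it fails a test.

Let $\mathcal T$ be the set of bounded, continuous, piecewise linear functions on $\mathbb R$ with finitely many knots, all knots and their values being rational. A *plan* consists of:

- arms $y_1,\dots,y_k$, each a rational convex combination of vertices;
- rational weights $\alpha_1,\dots,\alpha_k>0$;
- a finite nonempty set $H\subset\mathcal T^k$.

Let $L$ denote the largest Lipschitz constant of a function occurring in $H$. There are countably many plans, and we fix an enumeration of them.

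Fix integers $m_j\to\infty$ with $1\le m_j\le j^{1/3}$. In cycle $j$ we write $m=m_j$ and $\eta=1/m$. Let $G_m\subset[-m,m]^N$ be a grid of size $O(m^{2N})$ such that each $\vartheta\in[-m,m]^N$ has a $\lambda\in G_m$ with $\max_{\mathcal C}|(\lambda-\vartheta)'x|\le\eta$. The routine $\mathrm{Med}(x,q)$ plays $x$ for $q$ blocks of $j$ rounds and returns the median of the block means (see [16]).

A *trial* takes a plan with $\sum_i\alpha_i\le j$, a base arm $a$ and a finite set $\Lambda$ of parameters. It lasts $j^2$ rounds. In each round it draws a fresh index $i_t$, equal to $i$ with probability $\alpha_i/j$ and to $0$ otherwise. It plays $y_{i_t}$, where $y_0=a$. For $h\in H$ and $\lambda\in\Lambda$, put $z_t=r_t-\lambda'x_t$ and
$$S(h,\lambda)=\sum_t\sum_{i=1}^k\Big[\mathbf 1\{i_t=i\}\big(h_i(z_t)-2L\eta\big)-\frac{\alpha_i}{j}\big(e^{h_i(z_t)}-1\big)\Big].\tag{2}$$
The trial *passes* if $\max_{h\in H}S(h,\lambda)\ge j+2+\log|H|$ for every $\lambda\in\Lambda$.

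**Algorithm HEE (Hidden-Exploration-Exploitation).** For $j=1,2,\dots$:

*Exploration:*

1. Solve $\hat\theta'w_n=\mathrm{Med}(w_n,j)$ for $n=1,\dots,N$. Let $\hat\Delta$ be the gap function of $\hat\theta$. Let $\hat\Phi=\{v\in\mathcal E:\hat\Delta(v)\le\eta\}$, and let $a$ be its first element.
2. Compute $\mathrm{Med}(v,j^4)$ for each $v\in\hat\Phi$. If one of these differs from $\hat\theta'v$ by more than $\eta$, end the cycle.
3. Let $\Lambda$ be the set of $\lambda\in G_m$ such that $|(\lambda-\hat\theta)'v|\le3\eta$ for all $v\in\hat\Phi$, and $\lambda'v\ge\lambda'a$ for some $v\in\mathcal E\setminus\hat\Phi$.
4. Among the first $m$ plans, list those with $\sum_i\alpha_i\le m$, in increasing order of $\sum_i\alpha_i\hat\Delta(y_i)$.
5. Repeatedly run a trial with the first plan on the list, deleting that plan if the trial does not pass. If the list is empty, end the cycle. Once $j^2$ trials have passed in total, stop and *certify* $a$.

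*Exploitation:*

6. Let $W_j(a)$ be the sum of $i^3$ over the cycles $i\le j$ that certified $a$. Play $a$ for $\lfloor e^{W_j(a)-2j}\rfloor$ rounds.

**Theorem 2.** *Let $\mathcal F$ be any noise class, and let the noise be arm-blind with $F_t\in\mathcal F$ for all $t$. For every $\theta$ and every $c'>c(\theta,\mathcal F)$ there is $\Gamma<\infty$ such that*
$$R_T(\mathrm{HEE})\le c'\log T+\Gamma\qquad\text{for all }T\ge1 .$$

The policy does not depend on $\mathcal F$ or $c'$, so the following statements hold simultaneously.

**Corollary 1.** *Let $\ell=\limsup_T R_T(\mathrm{HEE})/\log T$.*

a. *For arm-blind $R$-sub-Gaussian noise, $\ell\le c(\theta,\mathcal G_R)\le2NR^2/\Delta$.*

b. *For arm-blind mean-zero noise of conditional variance at most $\sigma^2$, $\ell\le N(2\sigma^2/\Delta+\Delta)$.*

c. *For i.i.d. mean-zero noise with a regular law $F$ of finite variance, $R_T(\mathrm{HEE})/\log T\to c(\theta,F)$. No uniformly good policy does better, even if it knows $F$.*

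d. *For bounded i.i.d. mean-zero noise, $R_T(\mathrm{HEE})=o(\log T)$.*

The bound $2NR^2/\Delta$ is sharp. Take $\mathcal C=\mathrm{conv}(0,e_1,\dots,e_N)$, $\theta=-\Delta\mathbf 1$ and Gaussian noise. The constraint for $u=\Delta e_n$ reads $\sum_x\alpha(x)x_n^2\ge2R^2/\Delta^2$. Since $x_n\ge x_n^2$, the cost is at least $2NR^2/\Delta$.

**Computation.** Suppose $\mathbf A$ and $\mathbf b$ are rational. Apart from repeating the arm in step 6, a cycle takes at most $\mathrm{ops}(m)j^5$ real operations, for a computable function $\mathrm{ops}$ that depends on $\mathcal C$. Spend $j$ steps of cycle $j$ computing $\mathrm{ops}(1),\mathrm{ops}(2),\dots$, and let $m_j$ be the largest $m\le j^{1/3}$ found to have $\mathrm{ops}(m)\le j$. In the finitely many cycles with no such $m$, run a cycle of the policy of Theorem 3(b), which changes only $\Gamma$. Each cycle then needs at most one linear program and polynomially many operations in $N$ and $j$. This efficiency is formal: the initial period can be very long, and we give no useful bound on $\Gamma$.

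## 4 Regret Analysis

Constants below may depend on $\mathcal C,\theta,\mathcal F,c'$ and the fixed choices in Section 3.2. They do not depend on $j$ or on the history. For $h\in\mathcal T$, let
$$J(h,F,\delta)=\int\big[h(z-\delta)-e^{h(z)}+1\big]\,dF(z).$$
This is weakly continuous in $F$ and uniformly Lipschitz in $\delta$, hence jointly continuous.

**Lemma 1.** *We have $K_F(\delta)=\sup_{h\in\mathcal T}J(h,F,\delta)$. Moreover, $K_{\mathcal G_R}(\delta)=\delta^2/(2R^2)$ and $K_{\mathcal V_\sigma}(\delta)\ge\frac12\log(1+\delta^2/\sigma^2)$.*

The next lemma provides one finite plan that works against all alternatives and all laws in $\mathcal F$. Put
$$U_\gamma=\{u:\ |u'v|\le\gamma\text{ for all }v\in\Phi,\quad u'v\ge\Delta(v)-\gamma\text{ for some }v\in\mathcal E\setminus\Phi\}.$$

**Lemma 2.** *For every $c'>c(\theta,\mathcal F)$ there are $\gamma>0$ and a plan $\pi^*$ of cost $c_*<c'$ such that*
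$$\max_{h\in H}\sum_i\alpha_iJ(h_i,F,u'y_i)\ge1+\gamma\qquad\text{for all }F\in\mathcal F,\ u\in U_\gamma .$$

Call cycle $j$ *wrong* if it certifies a suboptimal vertex. Call it *good* if it certifies $x^*$ and its exploration regret is at most $c'j^3$.

**Lemma 3.** *For all large $j$, given the earlier cycles, cycle $j$ is wrong with probability at most $2e^{-j^3}$.*

**Lemma 4.** *There is $\kappa>0$ such that for all large $j$, given the earlier cycles, cycle $j$ is good with probability at least $1-e^{-\kappa j}$.*

### 4.1 Regret of HEE

We now prove Theorem 2.

**Exploration regret:** Let $\tau$ be the last cycle that is not good, with $\tau=1$ if there is none. By Lemma 4, $\tau$ has an exponential tail. Cycle $j$ explores for $O(j^5)$ rounds, so the cycles up to $\tau$ contribute $O(\tau^6)$.

Let round $T$ lie in cycle $n$. If $n-1>\tau$, then cycle $n-1$ played $x^*$ for $\lfloor e^{W_{n-1}(x^*)-2(n-1)}\rfloor\le T-1$ rounds in step 6. Hence
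$$\sum_{\tau<i<n}i^3\le\log T+2n .$$
This also holds when the sum is empty. It gives $(n-1)^4/4\le\tau^4+\log T+2n$, so $n=O(\tau+\log^{1/4}T)$. The exploration regret up to round $T$ is therefore at most
$$O(\tau^6)+c'(\log T+2n+n^3)\le c'\log T+O(\tau^6+\log^{3/4}T).$$

**Exploitation regret:** Let $B_j$ be the sum of $i^3$ over the wrong cycles $i\le j$. By Lemma 3, for large $j$ the conditional mean of $e^{B_j-B_{j-1}}$ is at most $3$. Thus $\mathbb Ee^{B_j}=O(3^j)$. A suboptimal vertex $a$ has $W_j(a)\le B_j$. The exploitation regret over all time is therefore at most
$$Y=D\sum_{j\ge1}e^{B_j-2j},$$
and $\mathbb EY<\infty$ because $3<e^2$.

Adding the two parts gives, for all $T$ simultaneously,
$$\overline R_T\le c'\log T+O(\log^{3/4}T)+O(\tau^6)+Y.\tag{3}$$
Apply (3) with a constant strictly between $c(\theta,\mathcal F)$ and $c'$, and take expectations. ∎

## 5 General Noise

In this section the noise may depend on the current arm. We assume only that $\nu_t$ is $R$-sub-Gaussian given the history and $x_t$.

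**Theorem 3.**

a. *Suppose a policy is uniformly good on all such environments, for all $R$. Then $R_T/\log T\to\infty$ whenever $U\ne\emptyset$ and the noise is i.i.d. and sub-Gaussian. The same holds for a deterministic policy that is uniformly good on the arm-blind sub-Gaussian environments.*

b. *For any nondecreasing, unbounded $\omega:\mathbb N\to\mathbb N$, a policy that does not know $R$ has $R_T\le ND\,\omega(T)(1+\log_2T)+O(1)$.*

c. *If $R$ is known, a variant of HEE satisfies the bound of Theorem 2 for every $c'>c(\theta,\mathcal G_R)$, with ties allowed.*

By (a), neither arm-blindness nor randomization can be dropped from Theorem 2. Part (c) removes the uniqueness assumption from the asymptotic results of [3, 5, 6]. Since plans may be restricted to vertices in this case, it also applies to finite arm sets.

**Proof:** (a) Fix $u\in2U$. There is $C$ with $|u'v|\le C\Delta(v)$ on $\mathcal E$, and hence on $\mathcal C$ by convexity. Take $B\ge2CD$. Define a second environment by adding $B\,\mathrm{sign}(u'x)$ to the reward of arm $x$, independently with probability $p_x=|u'x|/B\le1/2$. It has parameter $\theta+u$ and sub-Gaussian noise.

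Its reward law at $x$ is at least $1-p_x$ times the original law. So the divergence of the original law from it is at most $-\log(1-p_x)\le2C\Delta(x)/B$. The chain rule and Lemma 5 in the appendix give $\liminf R_T/\log T\ge B/(2C)$, and $B$ is arbitrary. For a deterministic policy, $x_t$ is a function of the history, so the second environment can be realized by arm-blind noise.

(b) We change the schedule of SEE. In cycle $j$, bring the number of exploratory plays of each $w_n$ up to $j\omega(j)$. Estimate $\theta$ from their means and play a greedy vertex $2^j$ times. That vertex is suboptimal with probability at most $2Ne^{-\kappa j\omega(j)}$ for some $\kappa>0$, so exploitation costs $O(1)$ in expectation. Round $T$ lies in a cycle of index at most $\min(T,1+\log_2T)$, which bounds the exploration regret.

(c) Let $H$ be a finite set of vectors $\beta\in\mathbb Q^k$. A trial now plays each $y_i$ exactly $\lfloor j\alpha_i\rfloor$ times, and each such play adds $\beta_iz_t-|\beta_i|\eta-R^2\beta_i^2/2$ to $S(\beta,\lambda)$. The proofs of the lemmas change as follows.

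- In Lemma 2, use $J(\beta,\delta)=-\beta\delta-R^2\beta^2/2$, whose supremum is $\delta^2/(2R^2)$. The values $\beta=\pm1$ replace $h^\circ$ for large $|\delta|$.
- In Lemma 3, each summand is at most $\beta_i\nu_t-R^2\beta_i^2/2$, so again $\mathbb Ee^S\le1$.
- In Lemma 4, $|u'y_i|=O(m)$. Hence $S$ equals $j\sum_i\alpha_iJ(\beta_i,u'y_i)+O(m+j\eta)$ plus an $O(\sqrt j)$-sub-Gaussian term, and the same union bound applies. The regret of a trial is at most $j$ times the cost of its plan.

Section 4.1 is unchanged. ∎

## 6 Probability 1 Regret Bounds

**Theorem 4.** *Under the assumptions of Theorem 2, $\limsup_T\overline R_T(\mathrm{HEE})/\log T\le c(\theta,\mathcal F)$ with probability 1.*

**Proof:** In (3), $\tau$ and $Y$ are almost surely finite. Let $c'$ decrease to $c(\theta,\mathcal F)$ along a sequence. ∎

## 7 Conclusion

The answer to the question of [1] depends on whether the noise can react to the current arm. If it can, and $R$ is unknown, the factor $\log^\epsilon T$ can be replaced by any diverging function but cannot be removed. If it cannot, regret is logarithmic with a coefficient at most linear in $N$. For regular i.i.d. noise, not knowing the law then costs nothing at first order. Our results concern the leading term, and HEE lacks the explicit finite-time and minimax guarantees of [5, 6]. Combining these with adaptation to the noise law remains open.

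## Appendix

### Proof of Lemma 1

The Donsker–Varadhan formula states that
$$\mathrm{KL}(P\|Q)=\sup_h\Big[\int h\,dP-\log\int e^h\,dQ\Big]$$
over bounded continuous $h$. We may replace the logarithm by $\int(e^h-1)\,dQ$, because $\log x\le x-1$ and equality is reached by adding a constant to $h$. Every bounded continuous function is a bounded pointwise limit of members of $\mathcal T$. Taking $P=\mathrm{law}(\nu-\delta)$ and $Q=F$ proves the first claim.

The Donsker–Varadhan lower bound also holds for $h(z)=\beta z$ when $F\in\mathcal G_R$. It gives $K_F(\delta)\ge\sup_\beta(-\beta\delta-\beta^2R^2/2)=\delta^2/(2R^2)$, with equality for the Gaussian law.

For the last claim, let $M_s=(1-s)P+sQ$. Integration in $s$ at the level of densities gives the identity $\mathrm{KL}(P\|Q)=\int_0^1\chi^2(P\|M_s)\,ds/s$; see [17]. The means of $P$ and $M_s$ differ by $s|\delta|$, and $M_s$ has variance at most $\sigma^2+s(1-s)\delta^2$. By Cauchy–Schwarz and the symmetry $s\leftrightarrow1-s$,
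$$K_F(\delta)\ge\int_0^1\frac{s\delta^2\,ds}{\sigma^2+s(1-s)\delta^2}=\frac12\int_0^1\frac{\delta^2\,ds}{\sigma^2+s(1-s)\delta^2}\ge\frac12\log\Big(1+\frac{\delta^2}{\sigma^2}\Big).\qquad∎$$

### Proof of Lemma 2

Take an allocation that is feasible in (1) and has cost below $c'$. Increase each of its weights slightly to a rational number. Add the arms $y_n=w_n$, $n\le N$, with small rational weights. The cost stays below $c'$, and $\sum_i\alpha_iK_F(u'y_i)>1$ on $\mathcal F\times U$.

*Large $u$.* Choose an integer $A$ with $\alpha_n(A/2-1)\ge2$ for all $n\le N$, and a positive integer $d$ with $\sigma^2/d^2\le e^{-A}$. Let $h^\circ(z)=A\min\{1,(|z|-d)_+\}$. For $|\delta|\ge2d+1$, Chebyshev's inequality gives
$$J(h^\circ,F,\delta)\ge A(1-e^{-A})-1\ge A/2-1 .$$
Put into $H$ the $N$ tuples that have $h^\circ$ in one of the first $N$ places and $0$ elsewhere. The maximum in the lemma is then at least $2$ outside the ball $\mathcal B=\{\|u\|\le2d+1\}$.

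*Bounded $u$.* By Lemma 1, each point of the compact set $\mathcal F\times(U\cap\mathcal B)$ has a tuple $h$ with $\sum_i\alpha_iJ(h_i,F,u'y_i)>1$. This is an open condition, so finitely many tuples suffice. Add them to $H$.

The maximum over $H$ is continuous in $(F,u)$. As $\gamma\downarrow0$, the compact sets $\mathcal F\times(U_\gamma\cap\mathcal B)$ decrease to $\mathcal F\times(U\cap\mathcal B)$. So for some $\gamma\in(0,1)$ the maximum is at least $1+2\gamma$ on $\mathcal F\times(U_\gamma\cap\mathcal B)$.

Finally, move each $y_i$ with $i>N$ to a nearby rational convex combination of vertices. A small enough move keeps the cost below $c'$ and changes the maximum by at most $\gamma$ on $\mathcal B$. ∎

### Proof of Lemma 3

Given the past, a block mean is off by more than $2\sigma/\sqrt j$ with probability at most $1/4$. The Azuma–Hoeffding inequality, applied to the number of such blocks, gives
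$$\mathbb P\big(|\mathrm{Med}(x,q)-\theta'x|>2\sigma/\sqrt j\ \big|\ \text{past}\big)\le e^{-q/8}.\tag{4}$$

Take $j$ so large that $\|\theta\|_\infty\le m$ and $2\sigma/\sqrt j\le\eta<\Delta/5$. Fix $\lambda\in G_m$ with $\max_{\mathcal C}|(\lambda-\theta)'x|\le\eta$. By (4), all estimates in step 2 are accurate to $\eta$, except with probability $|\mathcal E|e^{-j^4/8}$. This is at most $e^{-j^3}$ for large $j$.

Suppose they are accurate, the cycle reaches step 3, and $a$ is suboptimal. Then $|(\theta-\hat\theta)'v|\le2\eta$ on $\hat\Phi$, so the true means on $\hat\Phi$ differ by at most $5\eta<\Delta$. Hence $x^*\notin\hat\Phi$. Also $\lambda'(x^*-a)\ge\Delta-2\eta>0$, and $|(\lambda-\hat\theta)'v|\le3\eta$ on $\hat\Phi$. Thus $\lambda\in\Lambda$.

Consider a round of any trial, and fix $h\in H$. Put $g_i=h_i(\nu_t)-L\eta$ and $g_0=0$. Since $|z_t-\nu_t|\le\eta$,
$$h_i(z_t)-2L\eta\le g_i\le h_i(z_t).$$
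The round therefore contributes at most $g_{i_t}-Z$ to (2), where $Z=\sum_i(\alpha_i/j)(e^{g_i}-1)$. By arm-blindness, conditioning on the history and on $\nu_t$ leaves the law of $i_t$ unchanged. Hence
$$\mathbb E\big[e^{g_{i_t}-Z}\mid\text{history},\nu_t\big]=(1+Z)e^{-Z}\le1 .$$

It follows that $\mathbb Ee^{S(h,\lambda)}\le1$, given everything before the trial. By Markov's inequality and a union bound over $H$, the trial passes with conditional probability at most $e^{-j-2}$.

There are at most $j^2+m\le2j^2$ trials. The probability that some $j^2$ of them pass is at most $2^{2j^2}e^{-(j+2)j^2}\le e^{-j^3}$. ∎

### Proof of Lemma 4

We use Freedman's inequality [18]. If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum exceeds $x>0$ with probability at most $\exp(-x^2/(2V+2bx))$.

*Steps 1–4.* By (4), outside an event of probability $e^{-\Omega(j)}$, all estimates in steps 1 and 2 are accurate to $2\sigma/\sqrt j$. Condition on such an outcome. Then $\max_{\mathcal C}|(\hat\theta-\theta)'x|=O(j^{-1/2})$, which is at most $\eta/2$ for large $j$. So for large $j$ we have $\hat\Phi=\Phi$ and $a=x^*$, the cycle survives step 2, and the plan $\pi^*$ of Lemma 2 is on the list.

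For $\lambda\in\Lambda$, put $u=\lambda-\theta$. Then $|u'v|\le4\eta$ on $\Phi$. For some $v\notin\Phi$ we have $u'v\ge u'a+\Delta(v)\ge\Delta(v)-4\eta$. Hence $u\in U_\gamma$ for large $j$.

*The plan $\pi^*$ passes.* Consider a trial with $\pi^*$, and fix $h\in H$ and $\lambda\in\Lambda$. If $i_t=i\ge1$, then $z_t=\nu_t-u'y_i$. With probability $1-O(1/j)$ we have $i_t=0$, and then $|z_t-\nu_t|\le4\eta$. The functions $h_i$ and $e^{h_i}$ are bounded and Lipschitz, and $1/j\le\eta$. By arm-blindness, round $t$ therefore contributes to (2) a term with conditional mean
$$\frac1j\Big[\sum_i\alpha_iJ(h_i,F_t,u'y_i)+O(\eta)\Big].$$
This term is $O(1)$, and it is $O(1/j)$ when $i_t=0$. Its conditional variance is thus $O(1/j)$. All these bounds are uniform in $\lambda$.

Let $\bar F$ be the average of the $j^2$ laws $F_t$ in the trial. It lies in $\mathcal F$ by convexity, and $J$ is linear in $F$. Apply Freedman's inequality with $V=O(j)$ and $x=\gamma j/2$, and take a union bound over the polynomially many pairs $(h,\lambda)$. With probability $1-e^{-\Omega(j)}$, all pairs satisfy
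$$S(h,\lambda)\ge j\Big[\sum_i\alpha_iJ(h_i,\bar F,u'y_i)-\gamma/2-O(\eta)\Big].$$
Lemma 2 now gives, for large $j$ and all $\lambda\in\Lambda$,
$$\max_hS(h,\lambda)\ge(1+\gamma/2-O(\eta))j\ge j+2+\log|H| .$$
A union bound over at most $2j^2$ trials shows that, with probability $1-e^{-\Omega(j)}$, the plan $\pi^*$ is never deleted. In that case $x^*$ is certified.

*Cost.* The estimated and true costs of a listed plan differ by $O(mj^{-1/2})=o(1)$. So while $\pi^*$ is on the list, the plan in use has cost at most $c_*+o(1)$. Each such round has regret in $[0,D]$, with conditional mean at most $(c_*+o(1))/j$. There are at most $(j^2+m)j^2$ such rounds.

By Freedman's inequality with $V=O(j^3)$ and $x=j^2$, their total regret is at most $(c_*+o(1))j^3$ with probability $1-e^{-\Omega(j)}$. Step 1 adds at most $NDj^2$. Step 2 adds nothing, since $\hat\Phi=\Phi$. As $c_*<c'$, the cycle is good. ∎

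### Proof of Corollary 1

By Lemma 1, in cases (a) and (b) we have $K_{\mathcal F}(\delta)\ge\psi(\delta^2)$, with $\psi(x)=x/(2R^2)$ and $\psi(x)=\frac12\log(1+x/\sigma^2)$ respectively. Both functions are concave, increasing and zero at $0$.

For $v\in\mathcal E\setminus\Phi$, let $\zeta_v=(\Delta/\Delta(v))(v-x^*)$. The arm $x^*+\zeta_v$ lies in $\mathcal C$ and has gap $\Delta$. The Kiefer–Wolfowitz theorem [19] gives a probability vector $p$ such that, for all $u$,
$$\sum_vp_v(u'\zeta_v)^2\ge\frac{\mu(u)}N,\qquad\text{where }\mu(u)=\max_v(u'\zeta_v)^2 .$$
For $u\in U$ we have $u'x^*=0$ and $\mu(u)\ge\Delta^2$. Concavity gives $\psi(x)\ge x\psi(\mu)/\mu$ on $[0,\mu]$, so
$$\sum_vp_v\psi\big((u'\zeta_v)^2\big)\ge\psi(\mu(u))/N\ge\psi(\Delta^2)/N .$$
Thus the weights $Np_v/\psi(\Delta^2)$ on the arms $x^*+\zeta_v$ are feasible, and $c(\theta,\mathcal F)\le N\Delta/\psi(\Delta^2)$. In particular, $c$ is finite for every noise class. Theorem 2 now gives (a). It gives (b) because $1/\log(1+x)\le1/x+1/2$.

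Part (c) combines Theorems 1 and 2. For (d), a bounded law has $K_F(\delta)=\infty$ for all $\delta\ne0$. Arbitrarily small weights on $w_1,\dots,w_N$ are then feasible, so $c(\theta,F)=0$. ∎

### Proof of Theorem 1

**Lemma 5.** *Let $u\in sU$ with $s>1$. Suppose a policy is uniformly good on two environments with parameters $\theta$ and $\theta+u$. If $P_T$ and $Q_T$ are the corresponding laws of the first $T$ rounds, then $\liminf_T\mathrm{KL}(P_T\|Q_T)/\log T\ge1$.*

**Proof:** The two parameters agree on $\mathrm{conv}\,\Phi$, and under $\theta+u$ some other vertex is strictly better. So no arm is optimal for both, and the two gap functions sum to at least some $2\kappa>0$ on $\mathcal C$. Let $E$ be the event $\sum_{t\le T}\Delta(x_t)\ge\kappa T$. By Markov's inequality, $P_T(E)+Q_T(E^c)=o(T^{p-1})$ for all $p>0$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ completes the proof. ∎

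Write $I_\alpha(u)=\sum_x\alpha(x)K_F(u'x)$. Let $g(s)$ be the value of (1) with $sU$ in place of $U$. Then $c(s\theta,F)=sg(s)$, and $g$ is finite and nonincreasing.

Fix $\varepsilon>0$. By Lemma 1, $K_F(\delta)\to\infty$ as $|\delta|\to\infty$. So adding weight $\varepsilon$ to each $w_n$, at a cost of at most $\varepsilon ND$, satisfies all constraints outside some closed ball $\mathcal B_\varepsilon$.

*The bound.* Suppose $\rho=\liminf R_T/\log T$ is finite. Fix $s>1$ and let $X=sU\cap\mathcal B_\varepsilon$. We claim that some allocation of cost at most $\rho+\varepsilon$ has $I_\alpha\ge1$ on $X$.

Suppose not. The continuous functions on the compact set $X$ that lie below $I_\alpha$ for some such allocation form a convex set. This set is disjoint from the open convex set $\{f:\min_Xf>1\}$. A separating functional is bounded below on the latter set, so it is positive. After normalization it is a probability measure $q$ on $X$, with $\int f\,dq\le1$ on the first set.

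By Lemma 1, $I_\alpha$ is nonnegative and lower semicontinuous, so it is an increasing limit of continuous functions. Hence $\int I_\alpha\,dq\le1$ for every allocation of cost at most $\rho+\varepsilon$. One-point allocations give
$$\int K_F(u'x)\,dq(u)\le\frac{\Delta(x)}{\rho+\varepsilon}\qquad(x\in\mathcal C).$$
Let $Q_T^u$ be the law under $\theta+u$ with noise $F$. The chain rule gives $\mathrm{KL}(P_T\|Q^u_T)=\mathbb E\sum_{t\le T}K_F(u'x_t)$, so
$$\int\mathrm{KL}(P_T\|Q_T^u)\,dq(u)\le R_T/(\rho+\varepsilon).$$
Fatou's lemma and Lemma 5 yield $1\le\rho/(\rho+\varepsilon)$, a contradiction.

The claim gives $g(s)\le\rho+\varepsilon+\varepsilon ND$. Letting $\varepsilon\downarrow0$ and then $s\downarrow1$ proves the bound.

*Equality.* The monotone function $g$ has only countably many discontinuities, which proves the statement about rays.

Now let $F$ be regular. Then $K_F(\delta)\ge K_F(s\delta)-o(1)$ as $s\downarrow1$, uniformly for bounded $\delta$. For $s\in(1,2)$, take $\alpha$ feasible for $sU$ with cost at most $g(s)+\varepsilon$. Write each point of its support as $(1-p)x_0+py$, with $x_0\in\mathrm{conv}\,\Phi$ and $y\in\mathrm{conv}(\mathcal E\setminus\Phi)$.

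If $p\le1/2$, replace $p$ by $sp$. This multiplies by $s$ both the gap of the point and its inner product with any $u\in U$. Leave the other points unchanged. They have gap at least $\Delta/2$, so their total weight is at most $2(g(1)+\varepsilon)/\Delta$.

The new allocation $\tilde\alpha$ has cost at most $s(g(s)+\varepsilon)$. Uniformly on $U\cap\mathcal B_\varepsilon$, it satisfies
$$I_{\tilde\alpha}(u)\ge I_\alpha(su)-o(1)\ge1-o(1).$$
Rescale it by $1+o(1)$ and add weight $\varepsilon$ to each $w_n$. The result is feasible for $U$, so $g(1)\le\lim_{s\downarrow1}g(s)+\varepsilon+\varepsilon ND$. Since $\varepsilon$ is arbitrary and $g$ is nonincreasing, $g$ is right-continuous at $1$. ∎
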